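# Limits of faithfulness in experiment selection for linear cyclic models with latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many experiments are needed to identify a sparse linear Gaussian model with feedback loops and latent confounders, given exact covariances, a passive observational dataset, and interventions of any size. For $N$ variables the pair condition guarantees identification with $c(N)=\log_2N+\frac12\log_2\log_2N+O(1)$ experiments. Hyttinen et al (2010) proposed to save experiments by assuming faithfulness and selecting adaptively. We show that (i) every deterministic procedure needs at least $c(N)-1$ experiments in the worst case, even on acyclic models of degree six that are faithful in every experiment; (ii) for models faithful in every experiment, with a fixed degree bound of at least six and a fixed error probability in $(0,\frac12]$, the best randomized procedure needs $\log_2\log_2N+\frac12\log_2\log_2\log_2N+O(1)$ experiments; and (iii) on almost all random graphs with average degree of order $\log^2N$, no choice of experiments and no sound inference rules save more than one experiment if faithfulness is assumed only for the data collected. On the same graphs $O(\log\log N)$ experiments suffice with high probability if it is assumed for every experiment.

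## 1 Introduction

When a system may contain both feedback and unmeasured common causes, passive observation says little about its causal structure, and one has to experiment. The known identifiability conditions are demanding, but the examples showing their necessity are dense or unfaithful. It is natural to hope that sparse, faithful systems are much cheaper to learn. In this paper we determine to what extent this hope is justified for linear models.

The observed variables $x_v$, $v\in V=\{1,\dots,N\}$, $N\ge2$, follow the model

$$\mathbf x:=\mathbf B\mathbf x+\mathbf e,\tag{1}$$

where $\mathbf B$ has zero diagonal and $\mathbf e$ is zero-mean Gaussian with positive definite covariance $\mathbf\Sigma_e$. The graph of the model has an edge $u\to v$ when $b_{vu}\ne0$ and an edge $u\leftrightarrow v$ when $\mathbf\Sigma_e[u,v]\ne0$. Its *degree* is the largest number of variables adjacent to any one variable, by edges of either kind.

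An experiment $(J,U)$ partitions $V$. The variables in $J$ are set to independent standard Gaussians, and those in $U$ keep their equations. In the manipulated graph all edges with an arrowhead in $J$ are deleted. As usual, every manipulated coefficient matrix must have spectral radius below one. A model is *faithful in an experiment* if every conditional independence in that experiment is a d-separation in the manipulated graph. We call it *faithful* if this holds in every experiment.

A *procedure* receives the passive observational covariance $\mathbf\Sigma_x$ free of charge. It then selects experiments one at a time, sees the exact covariance matrix of each, and finally outputs $(\mathbf B,\mathbf\Sigma_e)$. Except in Section 7, the size of $J$ is unrestricted.

The *pair condition* holds for $(u,v)$ if some experiment has $u\in J$ and $v\in U$. Without faithfulness, the model is identified exactly when this holds for all ordered pairs (Eberhardt et al., 2010; Hyttinen et al., 2010). The fewest experiments that achieve it (Spencer, 1970; Hyttinen et al., 2013a) is

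$$c(N)=\min\{m:C_m\ge N\},\qquad C_m=\binom m{\lfloor m/2\rfloor}.$$

Hyttinen et al (2010) added inference rules based on faithfulness and a greedy adaptive choice of experiments, and observed substantial savings on sparse graphs with ten variables. They left open the design of complete rules.

This raises three questions. First, how many experiments can the best deterministic procedure be guaranteed to save on sparse models? Second, does random selection do better? Finally, how much would complete rules help on typical sparse models? After two preparatory sections, we answer these questions in Sections 4–6. Section 7 treats small experiments, and Section 8 concludes with a comparison to related work. All proofs are given in the supplementary material after the references.

## 2 Information in an experiment

Put $\mathbf A=\mathbf I-\mathbf B$. Let $\mathbf A_U$ consist of the rows indexed by $U$, and let $R(U)$ be their span. The matrix $\mathbf M_U=\mathbf A_{UU}^{-1}\mathbf A_U$ is the unique $|U|\times N$ matrix with row space $R(U)$ whose $U$-columns form the identity.

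In the experiment $(J,U)$ we have $\mathbf M_U\mathbf x=\mathbf A_{UU}^{-1}\mathbf e_U$. Hence $\operatorname{cov}(\mathbf x_U,\mathbf x_J)$ consists of the negated $J$-columns of $\mathbf M_U$. Since $\mathbf\Sigma_e=\mathbf A\mathbf\Sigma_x\mathbf A^T$, we also have

$$\operatorname{cov}(\mathbf x_U\mid\mathbf x_J)=\mathbf A_{UU}^{-1}\,\mathbf\Sigma_e[U,U]\,\mathbf A_{UU}^{-T}=\mathbf M_U\mathbf\Sigma_x\mathbf M_U^T.\tag{2}$$

**Lemma 1.** *Let $\mathbf\Sigma_x$ be given.*

*(a) The covariance matrix of the experiment $(J,U)$ determines $R(U)$ and is determined by it.*

*(b) $R(U\cap U')=R(U)\cap R(U')$.*

*(c) If the model is faithful in $(J,U)$, then from $R(U)$ one can compute every connected component $K$ of the subgraph induced by $U$, together with $R(K)$.*

Parts (a) and (b) restate Lemma 1 of Hyttinen et al (2010) and the combination of experiments in Hyttinen et al (2012a). They let us compute the outcome of an experiment that was never performed, and part (c) lets us apply faithfulness to it. Once $R(\{v\})$ is known for every $v$, the unit diagonal of $\mathbf A$ fixes $\mathbf B$, and hence $\mathbf\Sigma_e$.

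## 3 A family of sparse faithful models

A procedure sees numerical covariances as well as independencies. A lower bound therefore requires many sparse faithful models that produce exactly the same numbers.

Take any tree on $V\cup\{o\}$, rooted at an auxiliary node $o$, and write $p(v)$ for the parent of $v$. Let $z_v$, $v\in V\cup\{o\}$, be independent standard Gaussians, and put $x_o=0$. The *tree model* is

$$x_v:=x_{p(v)}+e_v,\qquad e_v=z_v-z_{p(v)}.\tag{3}$$

In an experiment $(J,U)$, let $\pi(u)$ be the nearest ancestor of $u\in U$ that lies in $J\cup\{o\}$. The disturbances telescope, giving

$$x_u=x_{\pi(u)}-z_{\pi(u)}+z_u.\tag{4}$$

Thus an experiment reveals the map $\pi$ and nothing else. In particular, all tree models have $\mathbf\Sigma_x=\mathbf I+\mathbf 1\mathbf 1^T$. For instance, in the tree $o\to1\to2\to3$, intervening on $x_1$ shows that 2 and 3 lie below 1, but not how they are arranged.

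**Lemma 2.** *Every tree model is faithful. If no node has more than $\Delta$ children, the model has degree at most $2\Delta$.*

## 4 Deterministic selection of experiments

After $t$ experiments, give each variable the *code* $\kappa_t(v)=\{s\le t:v\in J_s\}$. The pair condition fails for $(u,v)$ exactly when $\kappa_t(u)\subseteq\kappa_t(v)$. By Sperner's theorem, at most $C_t$ codes can be pairwise incomparable, which is where $c(N)$ comes from.

Against an adaptive procedure it is not enough to find such a pair at the end. By then the data may have shown the two variables to be non-adjacent. An adversary has to keep a set of variables with nested codes together from the start, without knowing the later experiments. For this we use an online form of Lubell's (1966) proof of Sperner's theorem. Define the weight of $L\subseteq V$ by

$$w_t(L)=\sum_{v\in L}\binom t{|\kappa_t(v)|}.$$

**Lemma 3.** *Suppose the codes $\kappa_t(v)$, $v\in L$, are initial segments of one ordering of $\{1,\dots,t\}$. Whatever the next experiment is, $t+1$ can be inserted into the ordering so that the set $L'$ of members of $L$ whose codes are still initial segments has $w_{t+1}(L')\ge w_t(L)$.*

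The adversary discards the other variables into the tree as it goes. Keeping the degree bounded costs some weight, but no more than one experiment's worth.

**Theorem 1 (Deterministic Selection Theorem).** *A deterministic procedure that identifies all tree models of degree at most six performs at least $c(N)-1$ experiments on one of them. If it identifies all tree models of degree at most $2\Delta$, for an integer $\Delta\ge3$ with*

$$N>\bigl(1+3(2/3)^{\Delta-2}\bigr)\,C_{c(N)-1},$$

*then it performs at least $c(N)$ experiments on one of them.*

Recall that $c(N)$ fixed experiments identify every model. So for deterministic procedures, adaptivity, faithfulness, acyclicity, bounded degree, and the promise of at most one parent per variable together save at most one experiment in the worst case.

## 5 Randomized selection of experiments

Suppose the variables carry labels from $\{1,\dots,q\}$. Assign to the labels distinct subsets of $\{1,\dots,c(q)\}$ of size $\lfloor c(q)/2\rfloor$. In experiment $t$, intervene on the variables whose subset contains $t$. Each label class $W$ is then the intersection of the sets $U_t$ containing it, so Lemma 1 gives $R(W)$. We call this *separating the labels*.

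For faithful models of degree at most $d$, we use two batches of experiments:

(1) Label the variables independently and uniformly with $8d$ labels, and separate the labels. Use Lemma 1(c) to find the components $K$ of each class and the spaces $R(K)$.

(2) Let $s$ be the size of the largest component. Relabel with $\{1,\dots,s\}$ so that labels are distinct within each component, and separate the labels again.

Each $\{v\}$ is the intersection of a component and a class of the second labelling, so this always identifies the model. As in Beck's (1991) algorithm for the local lemma, the random first step is likely to leave only components of logarithmic size.

One might expect further batches to reduce the count again. They do not, because the adversary of Section 4 can be confined to a small family of trees.

**Lemma 4.** *For $m\ge0$ and $n=C_{m+1}+1$, there is a family of at most $2^{55n}$ tree models on $n$ variables, each of degree at most six, such that no deterministic procedure identifies all of them with $m$ experiments.*

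A model made of sufficiently many independent random members of this family will, with high probability, defeat the procedure somewhere. The same principle links randomized and deterministic complexity in distributed computing (Chang et al., 2019).

**Theorem 2 (Randomized Selection Theorem).** *Let $d\ge6$, $0<\delta\le\frac12$ and $\ell=\min\{N,\lceil\log_2(N/\delta)\rceil\}$. Let $m^*$ be the least $m$ such that some randomized procedure with at most $m$ experiments identifies each faithful model of degree at most $d$ with probability at least $1-\delta$. Then*

$$c(\ell)-10\le m^*\le c(\ell)+c(8d).$$

For $d=6$ this determines $m^*$ to within ten experiments, for every $N$ and $\delta$. For fixed $d$ and $\delta$ it gives $m^*=\log_2\log_2N+\frac12\log_2\log_2\log_2N+O(1)$.

## 6 Faithfulness in the performed experiments only

The rules of Hyttinen et al (2010) use independencies found in the datasets actually collected. They are sound for every model that is faithful in those datasets. Step (1) above instead applies faithfulness to computed experiments. We now show that the difference can be exponential.

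Unlike the tree models, the models here need no special parameter values. Let $G(N,\lambda)$ be the random graph containing each possible directed edge and each possible bidirected edge independently with probability $\lambda/N$.

**Theorem 3 (Performed Experiments Theorem).** *Let $700\le\lambda\le N$. With probability tending to one as $N\to\infty$, the graph $G(N,\lambda)$ has the following property. Take any model with this graph and any*

$$m\le\min\Bigl\{c(N)-2,\ \frac{\lambda}{100\ln\lambda}\Bigr\}$$

*experiments, such that the model is faithful in these and in the passive one. Then there is a model with a different $\mathbf B$ that has the same covariance matrices in all $m+1$ datasets and is faithful in all of them. If the first model has degree $d$, the second has degree at most $2d+1$.*

Take $\lambda=\ln^2N$ and $N$ large. Under this weaker assumption at least $c(N)-1$ experiments are needed, even if the rules are complete and the experiments are chosen by someone who knows the true model. Yet the degree is at most $4\lambda$ with high probability, by the Chernoff bound. Under faithfulness in every experiment, Theorem 2 with $\delta=1/N$ therefore identifies these models with $O(\log\log N)$ experiments. For a given graph, both assumptions hold for almost all parameter values, since d-separation is complete for linear models (Spirtes, 1995).

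The bound in Theorem 3 has the right order. Colour the graph properly and let each colour class in turn be $U$. By Lemma 1(c), faithfulness in these experiments identifies the model. For $\lambda=o(N)$, with high probability $O(\lambda/\ln\lambda)$ colours suffice (Łuczak, 1991).

## 7 Experiments of limited size

The simulations of Hyttinen et al (2010) intervene on one or three variables at a time. With $|J|\le k$, the pair condition takes $\lceil2N/k\rceil$ experiments when $k\ge2$ and $N>k^2/2$ (Cai, 1984).

**Theorem 4 (Small Experiments Theorem).** *Let $|J|\le k<N$ in every experiment, and consider procedures that identify every faithful model of degree at most $d$ without error, where $d\ge4$. In the worst case, a deterministic procedure needs at least $2N/(k+1)$ experiments, and a randomized one needs at least $(N-1)/k$. Some randomized procedure needs at most $\lceil N/k\rceil+dk$ in expectation.*

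For fixed $d$ and $k\ge2$, and large $N$, deterministic selection thus saves at most about a fraction $1/(k+1)$ of the experiments in the worst case. Optimal randomized selection saves about half.

## 8 Conclusions

Faithfulness can reduce the number of experiments for sparse linear models exponentially. A worst-case guarantee of this kind requires random selection. Once the degree is of order $\log^2N$, it also requires faithfulness beyond the collected data. Theorem 3 applies to all rules that are sound under the weaker assumption, including the later methods of Hyttinen et al (2012b, 2013b).

The closest earlier results concern acyclic models without confounding. For complete graphs, Shanmugam et al (2015) showed that deterministic adaptive procedures need a separating system, and Hu et al (2014) showed that randomization reduces the count to $O(\log\log N)$. That difficulty comes from large cliques, and at bounded degree a constant number of experiments suffices (Hauser and Bühlmann, 2014). Our bounds show that with confounding this fails already at degree six.

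For nonparametric models, bounds have been given with latent variables (Kocaoglu et al., 2017), with cycles (Mokhtarian et al., 2023), and with both (Xu and Zhang, 2025). Acharya et al (2018) proved an adaptive $\Omega(\log N)$ bound for discrete models, where an intervention fixes particular values. These lower bounds do not constrain a procedure that can exploit linearity.

All our results assume exact covariances. The tree models are faithful but not generic, so assumptions stronger than faithfulness might allow fewer experiments. We have not determined whether the one remaining experiment in Theorem 1 can ever be saved, nor the exact dependence of Theorem 2 on $d$.

## Supplementary material: proofs

The ratio $C_{m+1}/C_m$ equals $2$ for odd $m$ and $2(m+1)/(m+2)$ for even $m$. In particular,

$$C_{m+1}\ge\tfrac32C_m\quad\text{and}\quad C_{m+2}\ge3C_m\qquad(m\ge1).\tag{5}$$

### Proof of Lemma 1

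The experiment gives $\mathbf M_U$, and hence $R(U)$. Conversely, $R(U)$ gives $\mathbf M_U$, which with (2) gives the whole covariance matrix. Part (b) holds because the rows of $\mathbf A$ are linearly independent.

For (c), both $\mathbf A_{UU}$ and $\mathbf\Sigma_e[U,U]$ are block diagonal over the components. So the matrix (2) vanishes between different components. Adjacent variables in $U$ are not d-separated by $J$, so by faithfulness their entry in (2) is non-zero. The non-zero pattern of (2) therefore has exactly the required components. The rows of $\mathbf M_U$ indexed by a component $K$ equal $\mathbf A_{KK}^{-1}\mathbf A_K$, and they span $R(K)$. ∎

### Proof of Lemma 2

The model is acyclic, and $\mathbf\Sigma_e=\mathbf A(\mathbf I+\mathbf 1\mathbf 1^T)\mathbf A^T$ is positive definite. By (3), two disturbances are correlated exactly when the variables are parent and child or share a parent. The degree is thus at most $1+\Delta+(\Delta-1)$.

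Fix an experiment. For $a\in J\cup\{o\}$ form the group $\{a\}\cup\pi^{-1}(a)$, omitting $o$ itself. Every edge of the manipulated graph lies within a group, so different groups are d-separated by any set. By (4) the groups are mutually independent. It suffices to show that two members of a group are dependent given any set $S$ of its other members.

Put $f=x_a-z_a$, so that $x_u=f+z_u$ for $u\in\pi^{-1}(a)$. A linear combination of $\mathbf x_S$ equal to $f$ could not involve any such $x_u$, because of the term $z_u$. Also, $f$ is not a multiple of $x_a$. Hence $\sigma^2=\operatorname{var}(f\mid\mathbf x_S)>0$.

For distinct $u,u'\in\pi^{-1}(a)\setminus S$ we get $\operatorname{cov}(x_u,x_{u'}\mid\mathbf x_S)=\sigma^2$. If $a\in J\setminus S$, write $x_a=\frac12f+\frac12(x_a+z_a)$. The second term is independent of $f$ and all the $z_u$, $u\in\pi^{-1}(a)$, jointly. So $\operatorname{cov}(x_a,x_u\mid\mathbf x_S)=\sigma^2/2$. ∎

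### Proof of Lemma 3

Insert $t+1$ uniformly into one of the $t+1$ positions, and let $v\in L$ have $|\kappa_t(v)|=j$. If $v\in J_{t+1}$, it survives for $j+1$ positions, and its expected new weight is

$$\frac{j+1}{t+1}\binom{t+1}{j+1}=\binom tj.$$

Otherwise it survives for $t+1-j$ positions, and its expected new weight is

$$\frac{t+1-j}{t+1}\binom{t+1}{j}=\binom tj.$$

The expected total weight is unchanged, so some position does not decrease it. ∎

### Proof of Theorem 1

Fix $\Delta\ge3$ and a deterministic procedure with $m$ experiments, padding with passive ones if it stops early.

*The state.* The adversary maintains a set $L$ of *live* variables with nested codes, a tree on $\{o\}\cup(V\setminus L)$, and a node $a$ of this tree called the *anchor*. Initially $L=V$ and $a=o$. A *completion* at time $t$ extends the tree to all of $V$ so that the parent of each live $v$ is either $a$ or a live $u$ with $\kappa_t(u)\subseteq\kappa_t(v)$. Hanging $L$ from $a$ as a path, in increasing order of codes, gives a completion.

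All completions agree in every experiment $s\le t$. Indeed, if a live $v$ lies in $U_s$, then so do all its live ancestors. So $\pi(v)$ is the first node of $J_s\cup\{o\}$ on the way from $a$ to the root, including $a$. The ancestors of non-live variables are already fixed.

*The moves.* Call $t\ge1$ a *promotion time* if $t=m-(\Delta-2)-i(\Delta-1)$ for an integer $i\ge0$. When experiment $t$ is announced, the adversary does the following, breaking ties by index.

1. It chooses $L'\subseteq L$ by Lemma 3. It hangs $L\setminus L'$ from the anchor as one path, in increasing order of $\kappa_{t-1}$, and sets $L=L'$.
2. At a promotion time, it removes from $L$ a variable with smallest $\kappa_t$, attaches it to the anchor, and makes it the new anchor.
3. It returns the covariance matrix common to all completions.

Every completion of the new state is a completion of the preceding state, because $\kappa_t(u)\subseteq\kappa_t(v)$ implies $\kappa_{t-1}(u)\subseteq\kappa_{t-1}(v)$. Hence every final completion reproduces all the answers.

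*The outcome.* The initial weight is $N$. Step 1 loses no weight, and a promotion at time $t$ loses at most $C_t$. Let $\Lambda_m$ be the sum of $C_t$ over the promotion times, and suppose that

$$N>C_m+\Lambda_m.\tag{6}$$

Then $L$ is never empty and its final weight exceeds $C_m$, so at least two variables remain live.

Consider two final completions. The first is the sorted path. The second is obtained from it by reattaching the second variable of the path, with its descendants, directly to the anchor. They have different $\mathbf B$ and give the same answers, so the procedure fails on one of them.

In both trees, each anchor but the last has at most $\Delta-1$ discarded paths and the next anchor as children. The last has at most $\Delta-2$ discarded paths and two live children. Every other node has at most one child. By Lemma 2 both models have degree at most $2\Delta$.

*Checking (6).* By (5), $\Lambda_m\le3(2/3)^{\Delta-2}C_m$. Taking $m=c(N)-1$ proves the second claim.

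For $\Delta=3$ we show by induction that

$$C_m+\Lambda_m\le C_{m+1}.\tag{7}$$

We have $\Lambda_0=\Lambda_1=0$. For $m\ge2$, the inductive hypothesis gives $\Lambda_m=C_{m-1}+\Lambda_{m-2}\le2C_{m-1}-C_{m-2}$. For odd $m$ the last expression is $\frac32C_{m-1}\le C_m=C_{m+1}-C_m$. For even $m$ it is

$$C_m\Bigl(1-\frac m{4(m-1)}\Bigr)\le C_m\frac m{m+2}=C_{m+1}-C_m,$$

where the inequality is equivalent to $(m-2)(m-4)\ge0$. This proves (7). For $m=c(N)-2$ we have $N>C_{m+1}$, so (6) holds and the first claim follows. ∎

### Proof of Lemma 4

Run the adversary on $n$ variables with $\Delta=3$, so that $t\ge1$ is a promotion time when $m-t$ is odd. Make one change to step 1. If more than $C_{m-t+1}+2$ members of $L'$ share a code, shrink $L'$ to exactly that many of them before hanging $L\setminus L'$. Then *restart*: from now on, compute the ordering and the weights from the experiments after $t$ only.

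The live variables agree on the first $t$ experiments, so their full codes stay nested. After step 2, more than $C_{m-t+1}$ of them remain. The later promotion times are those of a game with $m-t$ experiments. Applying (7) from the last restart, or from the beginning if there is none, shows that two variables survive. So the procedure again fails on one of the two final completions.

Let $\mathcal F$ consist of these two completions for all possible sequences of experiments. After round $t$ the live variables have at most $t+1$ distinct codes. By (5), their number is at most

$$(t+1)(C_{m-t+1}+2)\le3(t+1)(2/3)^t\,n.$$

These bounds sum over $t\ge0$ to $27n$.

For each round, and each variable live at its start in order of index, record whether it was intervened on and whether it was discarded. These at most $54n$ bits, padded with zeros, determine the discarded paths, the promotions and the final live codes, round by round. One more bit selects the completion. Hence $|\mathcal F|\le2^{54n+1}\le2^{55n}$. ∎

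### Proof of Theorem 2

*Upper bound.* The procedure of Section 5 uses $c(8d)+c(s)$ experiments. It suffices to show that $s>\ell$ has probability at most $\delta$, which is trivial if $\ell=N$.

Otherwise, $s>\ell$ implies that some connected set of $\ell+1$ variables received a single label. Such a set is specified by a root, the shape of a rooted ordered spanning tree, and a choice of neighbour for each tree edge. So there are at most $N4^\ell d^\ell$ of them. Each receives a single label with probability $(8d)^{-\ell}$, for a total of at most $N2^{-\ell}\le\delta$.

*Lower bound.* Suppose $m$ experiments suffice, and put $n=C_{m+1}+1$. If $n>N$, then $c(\ell)\le m+1$ and we are done.

Otherwise form $b=\lfloor N/n\rfloor\ge N/(2n)$ blocks of $n$ variables. Put a model from $\mathcal F$ on each block, with independent disturbances across blocks, and make the remaining variables isolated standard Gaussians. All these models are faithful, have degree at most six, and share $\mathbf\Sigma_x$.

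For a finite set $S$ of models sharing $\mathbf\Sigma_x$, let $g_r(S)$ be the largest number of them that one deterministic procedure identifies with $r$ experiments. Then $g_0(S)=\min\{1,|S|\}$ and

$$g_r(S)=\max_J\sum_yg_{r-1}(S_{J,y}),$$

where $S_{J,y}$ consists of the members giving answer $y$ to intervention set $J$.

In a product of blocks, $J$ can be chosen freely in each block, and the answer is the tuple of the blocks' answers. So if $S$ is a product set, each $S_{J,y}$ is one too, and both the sum and the maximum factorize. Induction on $r$ gives $g_r(S_1\times\dots\times S_b)=\prod_ig_r(S_i)$.

By Lemma 4, $g_m(\mathcal F)\le|\mathcal F|-1$. Averaging over $\mathcal F^b$ and over the procedure's random choices yields

$$1-\delta\le(1-1/|\mathcal F|)^b\le\exp(-b\,2^{-55n}).$$

Since $-\ln(1-\delta)\le2\delta$, we get $N/\delta\le4n\,2^{55n}\le2^{57n}$. Therefore $\ell\le57n\le114\,C_{m+1}\le C_{m+10}$, by (5). That is, $c(\ell)\le m+10$. ∎

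### Proof of Theorem 3

*Expansion.* Let $a=\lceil4N\ln\lambda/\lambda\rceil$, so that $a\ge4\ln N$. With high probability, for all disjoint sets $X,Y$ of size $a$ there is a directed edge from $X$ to $Y$ and a bidirected edge between them. Indeed, the failure probability is at most

$$2\binom Na^2e^{-\lambda a^2/N}\le2\lambda^{2a}\lambda^{-4a}\to0.$$

Fix a graph with this property.

*Cores.* Every $U\subseteq V$ has a *core* $K\subseteq U$, with $|U\setminus K|<4a$, that is connected by its own bidirected edges and lies in one strongly connected component of the subgraph on $U$. If $|U|<4a$, take $K$ empty.

Otherwise list $U$ component by component, so that directed edges between strong components point forward. Some edge leads from the last $a$ variables to the first $a$. Its endpoints, and everything listed between them, lie in one component, of size above $|U|-2a$. Now list this component by its bidirected components. The same argument gives one of size above $|U|-4a$.

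*An unseparated pair.* We may assume $m\ge1$, by repeating the passive experiment. Put $U_0=V$, and let $K_t$ be a core of $U_t$ for $0\le t\le m$. For large $N$ we have $a\le\frac{25}6N\ln\lambda/\lambda$. So the sets $U_t\setminus K_t$ cover at most $4a(m+1)\le8am\le N/3$ variables.

Since $N>C_{m+1}\ge\frac32C_m$, more than $C_m$ variables remain. By Sperner's theorem, two of them, $u\ne v$, have $\kappa_m(u)\subseteq\kappa_m(v)$. Thus whenever $v\in U_t$, both $u$ and $v$ lie in $K_t$.

*The second model.* Obtain $\mathbf A'$ by replacing row $v$ of $\mathbf A$ with

$$(\mathbf A_v+\varepsilon\mathbf A_u)/(1+\varepsilon\mathbf A_{uv}).$$

Put $\mathbf B'=\mathbf I-\mathbf A'$ and $\mathbf\Sigma_e'=\mathbf A'\mathbf\Sigma_x\mathbf A'^T$. For small $\varepsilon\ne0$ this is a stable model with zero diagonal, positive definite $\mathbf\Sigma'_e$, and $\mathbf B'\ne\mathbf B$. It has the same $\mathbf\Sigma_x$ and the same spaces $R(U_t)$, so by Lemma 1(a) it gives the same data.

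Every new edge has an arrowhead at $v$. It is either $u\to v$ or $u\leftrightarrow v$, or it is a copy $w\to v$ or $w\leftrightarrow v$ of an old edge $w\to u$ or $w\leftrightarrow u$, respectively. This gives the degree bound.

*Faithfulness.* Fix $t$. The distributions agree and the first model is faithful in experiment $t$. So it suffices to show that every d-connection in the new manipulated graph is present in the old one. If $v\in J_t$, there are no new edges. Suppose $v\in U_t$.

We use the following standard form of d-connection. Two nodes $y,y'\notin Z$ are d-connected given $Z$ exactly when they are joined by a walk whose nodes are all ancestors of $Z\cup\{y,y'\}$ and whose non-colliders are outside $Z$. Here a node counts as its own ancestor. (Given such a walk, a collider that is not an ancestor of $Z$ has a directed path to an endpoint avoiding $Z$. Reroute along it until no such collider remains, then cut out closed subwalks to obtain a d-connecting path.)

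All of $K_t$, including $u$, consists of ancestors of $v$ in the old manipulated graph. So the new edges create no new ancestor relations. Take a connecting walk in the new graph, and let $P$ be a bidirected path from $u$ to $v$ within $K_t$. Replace each new edge between $u$ and $v$ by $P$. Replace each other new edge by the corresponding old edge from $w$ into $u$, followed by $P$.

Every inserted node is a collider and an ancestor of $v$, which was on the walk. No arrowhead at an existing node has become a tail, so no new non-collider arises. The result is a connecting walk in the old graph. ∎

### Proof of Theorem 4

*Lower bounds.* Consider a tree model whose tree is a path from $o$, and an edge $u\to v$ with $u\in V$. Suppose the pair condition fails for $(u,v)$. Then $u\in U$ whenever $v\in U$, so reattaching $v$ to $p(u)$ changes none of the maps $\pi$. Both models have degree at most four. An error-free procedure must therefore satisfy the pair condition on every such edge. In particular it intervenes on at least $N-1$ variables, which takes at least $(N-1)/k$ experiments.

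Against a deterministic procedure, build the path from the bottom up. In each experiment, place the variables intervened on for the first time directly above those already placed. The variables not yet intervened on form the top of the path, and their order affects no answer so far.

Suppose the procedure stops after $m$ experiments. It must have intervened on the top variable, and hence on all variables. A variable whose child was first intervened on in the same experiment as itself must be intervened on again. All but at most $m$ variables are of this kind. Hence $km\ge2N-m$.

*Upper bound.* Order $V$ uniformly at random, cut it into $\lceil N/k\rceil$ groups of size at most $k$, and intervene on each group in turn. Each group is the intersection of the sets $U$ of the other experiments. So Lemma 1 gives its components $K$ and the spaces $R(K)$.

Then intervene singly on each variable in a component with $|K|>1$. For every component $K$ and $v\in K$ this yields

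$$R(\{v\})=R(K)\cap\bigcap_{u\in K\setminus\{v\}}R(V\setminus\{u\}).$$

A variable has a neighbour in its own group with probability at most $d(k-1)/(N-1)\le dk/N$. The expected number of single interventions is therefore at most $dk$. ∎
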